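# Sharp Limits to Unbiased Estimation for SDE Models with Bounded Smooth Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Rhee and Glynn showed how to turn a discretization of a stochastic differential equation (SDE) into an unbiased estimator when its order of convergence is known. We ask what remains possible when the coefficients are bounded and smooth, are accessed through finitely many evaluations of their values and derivatives, and come with no bounds on those derivatives. We show that no algorithm is then unbiased for all such equations, whatever its variance or running time. This holds even for one fixed smooth payoff and scalar equations with strictly positive volatility.

We also determine how much nondegeneracy removes the obstruction. Consider the $d$-dimensional equations for which $1/\det(\sigma\sigma^\top)$ has $L^q$ norm at most a given $K>1$ on every unit cube. On this class, an unbiased estimator exists if and only if $q>1$ or $d=q=1$. It can have finite variance if and only if $q>1$. It can have both finite variance and finite expected work if and only if $d=1$ and $q\ge2$.

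## 1 Introduction

There are three increasingly strong demands that one can make of an unbiased Monte Carlo estimator. It must be integrable, or unbiasedness has no meaning. If it has finite variance, the usual confidence intervals are asymptotically valid. If its expected work is finite too, its error decays like the inverse square root of the computational budget (Glynn and Whitt 1992). This paper determines which of these demands can be met for a natural scale of diffusion models.

Our problem is to compute $\alpha=\mathbf Ef(X(1))$, where

$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),\qquad X(0)=0,\tag{1}$$

and $B$ is a standard Brownian motion in $\mathbb R^d$. We write $a=\sigma\sigma^\top$. Rhee and Glynn (2015), using a randomization also found by McLeish (2011), start from approximations $Y_0,Y_1,\dots$ with $\mathbf EY_n\to\alpha$. Their single-term estimator is

$$Z=(Y_N-Y_{N-1})/p_N,\tag{2}$$

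where $Y_{-1}=0$ and $N$ is an independent random variable with $\mathbf P(N=n)=p_n>0$. When $\mu$, $\sigma$ and $f$ are globally Lipschitz, the Euler scheme and a suitable geometric $N$ make (2) unbiased with finite variance. The Lipschitz constants need not be known. A scheme of strong order above $1/2$ gives finite expected work as well.

Since so little has to be known in advance, it is natural to try to drop the global bounds on derivatives altogether. For bounded smooth coefficients the Euler approximations still converge in $L^2$, so (2) works along some subsequence of levels for each individual equation. One might hope to find that subsequence adaptively, or to replace (2) by a better construction.

Two lines of earlier work bear on this question. The first constructs exact samplers and unbiased estimators by other means. Beskos and Roberts (2005) treat scalar equations through the Lamperti transformation, which needs a differentiable volatility. Parametrix expansions and related methods handle uniformly elliptic equations with Hölder or Lipschitz coefficients; see Bally and Kohatsu-Higa (2015), Andersson and Kohatsu-Higa (2017), Henry-Labordère et al. (2017), and Agarwal and Gobet (2017). Blanchet et al. (2026) sample multivariate diffusions exactly, with step lengths computed from assumed bounds on the coefficients. These methods all rely on quantitative regularity.

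The second line shows that bounded smooth coefficients can force slow convergence. Hairer et al. (2015) proved this for the Euler scheme, and Jentzen et al. (2016) for strong approximation from observations of $B$ at fixed times. The closest result to ours is that of Müller-Gronbach and Yaroslavtseva (2016). Using degenerate equations in dimension four, they show that the worst-case error of methods based on coefficient evaluations can decay arbitrarily slowly. Slow convergence does not exclude unbiased estimation, however, because it can be paid for with a heavy-tailed running time. The impossibility theorems of Jacob and Thiery (2015) are of another kind: they concern estimators that must be nonnegative.

We show that unbiasedness itself can be unattainable, with no restriction on sign, variance or work. We then locate the threshold for each of the three demands in terms of the local $L^q$ norms of $1/\det a$. In dimension one, this function is the speed density of the driftless equation, up to a constant. The case $q=\infty$ is uniform ellipticity. Table 1 gives the answer.

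**Table 1: The best that an unbiased estimator can achieve on the whole class**

| | $d=1$ | $d\ge2$ |
|---|---|---|
| $0<q<1$ | none exists | none exists |
| $q=1$ | integrability only | none exists |
| $1<q<2$ | finite variance, but not with finite expected work | finite variance, but not with finite expected work |
| $2\le q\le\infty$ | finite variance and finite expected work | finite variance, but not with finite expected work |

The lower bounds cover all adaptive randomized algorithms that evaluate the coefficients and their derivatives at finitely many points and are given no bounds on those derivatives. For each algorithm, they produce a single equation on which it fails. The matching constructions are existence results, and we have not tried to make them practical.

Section 2 states the classification and proves the nonexistence results. Section 3 constructs estimators in all the remaining cases, and Section 4 shows when convergence must be slower than the canonical rate. Section 5 attains the canonical rate for scalar equations with $q\ge2$, even with merely measurable coefficients.

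## 2 A Simple Obstruction to Unbiasedness

An *instance* is a pair $c=(\mu,a)$ of $C^\infty$ functions on $\mathbb R^d$ such that $|\mu(x)|\le1$ and $a(x)$ is symmetric with eigenvalues in $(0,2]$. We take $\sigma=a^{1/2}$ and write $\alpha(c)=\mathbf Ef(X(1))$. An instance is *regular* if it equals $(0,I)$ outside a compact set. Fix $K>1$. For $0<q\le\infty$, let $\mathcal C(d,q)$ consist of the instances satisfying

$$\|1/\det a\|_{L^q(x+[0,1]^d)}\le K\qquad\text{for all }x\in\mathbb R^d.$$

These classes shrink as $q$ increases.

An *algorithm* draws a random seed and evaluates the instance at a sequence of points. An evaluation returns the values of $\mu$, $a$ and all their partial derivatives. The next point, the decision to stop, and the output $Z(c)$ are measurable functions of the seed and the answers received so far. They may depend on $d$, $q$, $K$ and $f$ in any way. Let $\tau$ be the number of evaluations. The algorithm is *unbiased at $c$* if $\tau<\infty$ a.s., $\mathbf E|Z(c)|<\infty$, and $\mathbf EZ(c)=\alpha(c)$.

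**Theorem 1.** *Let $f(x)=\cos x_1$.*

*a) An algorithm that is unbiased at every member of $\mathcal C(d,q)$ exists if and only if $q>1$ or $d=q=1$.*

*b) One that also has finite variance at every member exists if and only if $q>1$.*

*c) One that also has finite variance and $\mathbf E\tau<\infty$ at every member exists if and only if $d=1$ and $q\ge2$.*

*The existence statements hold for every bounded $f$ with bounded derivatives of all orders.*

The proof is completed in Section 5. Note that no uniformity over the class is demanded of the moments.

The obstruction is easy to describe. Suppose that an algorithm is unbiased at $c$ and $c'$, and that $c'=c$ outside a compact set $F$. Let $A$ be the event that the run on $c$ makes an evaluation in $F$. With a common seed, the two runs coincide off $A$. Hence

$$\mathbf E[Z(c');A]=\alpha(c')-\alpha(c)+\mathbf E[Z(c);A],\tag{3}$$

and consequently

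$$\mathbf E|Z(c')|\ \ge\ \mathbf E|Z(c)|+|\alpha(c')-\alpha(c)|-2\,\mathbf E[\,|Z(c)|;A\,].\tag{4}$$

Thus a change that the algorithm is very unlikely to notice adds almost the full change in $\alpha$ to $\mathbf E|Z|$, whichever way $\alpha$ moves. We will move $\alpha$ up and down indefinitely by such changes. Inequality (4) is an elementary form of the splitting lemma of Brezis and Lieb (1983). The use of a single such change to rule out finite variance is in the spirit of Liu and Brown (1993).

**Theorem 2.** *Let $f(x)=\cos x_1$. Consider an algorithm that terminates a.s. on every member of $\mathcal C(d,q)$ and is unbiased at every regular member.*

*a) If $d\ge2$ and $q\le1$, then $\mathbf E|Z(c)|=\infty$ for some driftless $c\in\mathcal C(d,q)$.*

*b) If $d=1$ and $q<1$, then $\mathbf E|Z(c)|=\infty$ for some $c\in\mathcal C(1,q)$.*

*c) If $d=q=1$, there is a driftless $c\in\mathcal C(1,1)$ with $\mathbf E|Z(c)|^r=\infty$ for all $r>1$.*

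The proof appears at the end of this section. The hidden changes are families of thin stripes in which the process lingers. In dimension one, each new family imposes a drift opposite to the previous one. In higher dimensions, each new family lies across the previous one and releases the process from it. Rapid oscillation has been used for other counterexamples by Nadirashvili (1997), Safonov (1999), and Li and Scheutzow (2011).

We first collect some standard facts. The letter $C$ denotes constants that may change from line to line. Let $U_R=\{|x|<R\}$, and let $T_R$ be the exit time from $U_R$. Since the coefficients are bounded,

$$\mathbf P(T_R\le1)\le Ce^{-R}\tag{5}$$

uniformly over all instances. If $|f|\le1$, two instances that agree on $U_R$ therefore have values of $\alpha$ within $Ce^{-R}$ of each other.

Let $L_c=\mu\cdot\nabla+\frac12\sum a_{ij}\partial_i\partial_j$. For regular $c$, and $f$ as in the last sentence of Theorem 1, put $u_c(t,x)=\mathbf Ef(X^x(1-t))$, where $X^x$ starts at $x$. This function has bounded derivatives of all orders and satisfies $(\partial_t+L_c)u_c=0$. If $X'$ is the solution for any other instance $c'$, Itô's formula gives

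$$\alpha(c')-\alpha(c)=\mathbf E\int_0^1(L_{c'}-L_c)u_c(t,X'(t))\,dt.\tag{6}$$

We also use Aleksandrov's maximum principle (Gilbarg and Trudinger 2001, Theorem 9.1). Applied to the solution of $L_cw=-g$ that vanishes on $\partial U_R$, it takes the following form.

**Result 1.** *For all $R,H>0$ there is a constant $C(d,R,H)$ such that, for every instance with $\int_{U_R}1/\det a\le H$ and every continuous $g\ge0$,*

$$\mathbf E\int_0^{T_R}g(X(t))\,dt\le C(d,R,H)\Big(\int_{U_R}\frac{g^d}{\det a}\Big)^{1/d}.$$

The first lemma finds remote places where a perturbation moves $\alpha$ in a known direction.

**Lemma 1.** *Let $c$ be regular, $f(x)=\cos x_1$, and $u=u_c$.*

*a) For all large integers $j$, the open ball $S$ of radius $1/10$ about $(\pi/3+2\pi j)e_1$ has $c=(0,I)$ on $S$, and on $[0,1]\times S$,*

$$-\partial_1^2u\ge\tfrac15,\qquad-\partial_1u-\tfrac12|\partial_1^2u|\ge\tfrac15,\qquad\partial_2^2u-\partial_1^2u\ge\tfrac15\quad(\text{if }d\ge2).\tag{7}$$

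*We call such a ball a* site *for $c$.*

*b) Let $\psi\ge0$ be smooth, compactly supported and not identically zero. There is $\gamma_0=\gamma_0(c,\psi)>0$ such that every instance $c'$ satisfies*

$$\mathbf E\int_0^1(\psi+|c'-c|)(X'(t))\,dt\ge\gamma_0.$$

*Proof.* The first two derivatives of $x\mapsto X^x(t)$ have moments bounded uniformly in $x$ and $t\le1$. They agree with those of $x+B(t)$ unless that path meets the support of $c-(0,I)$. The probability of this event tends to zero as $|x|\to\infty$. By Cauchy–Schwarz, the first two spatial derivatives of $u(t,x)-e^{-(1-t)/2}\cos x_1$ tend to zero, uniformly in $t$. For the function $e^{-(1-t)/2}\cos x_1$, each expression in (7) exceeds $0.24$ on $[0,1]\times S$. This proves a).

For b), let $v(t,x)=\mathbf E\int_0^{1-t}\psi(X^x(s))\,ds$. It has bounded derivatives, and $v(0,0)>0$ because $c$ is uniformly elliptic. Itô's formula gives

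$$v(0,0)=\mathbf E\int_0^1[\psi-(L_{c'}-L_c)v](t,X'(t))\,dt,$$

and the claim follows. □

The next lemma is the classical homogenization formula for a layered medium, proved by the usual corrector argument (Bensoussan et al. 1978).

**Lemma 2.** *Let $c(x,y)$ be smooth and $1$-periodic in $y\in\mathbb R$. Suppose each $c(\cdot,y)$ is an instance equal to $(0,I)$ outside a common compact set. For a unit vector $e$, put*

$$\rho_e(x,y)=\frac1{e\cdot a(x,y)e},\qquad\bar c_e(x)=\frac{\int_0^1c(x,y)\rho_e(x,y)\,dy}{\int_0^1\rho_e(x,y)\,dy}.$$

*Let $c^{\xi,y}(x)=c(x,\xi\cdot x+y)$. Then $|\alpha(c^{\xi,y})-\alpha(\bar c_{\xi/|\xi|})|\le C/|\xi|$, uniformly in $y$ and $|\xi|\ge1$.*

*Proof.* Let $e=\xi/|\xi|$ and $u=u_{\bar c_e}$. The function

$$\Phi(t,x,y)=\rho_e(x,y)\,(\partial_t+L_{c(\cdot,y)})u(t,x)$$

has mean zero in $y$ and compact support in $x$. Let $\Psi$ be the periodic, mean-zero solution of $\partial_y^2\Psi=-2\Phi$. Its derivatives are bounded uniformly in $e$. Put $v(t,x)=u(t,x)+|\xi|^{-2}\Psi(t,x,\xi\cdot x+y)$. Then

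$$(\partial_t+L_{c^{\xi,y}})v=\frac{\Phi+\frac12\partial_y^2\Psi}{\rho_e}+O(1/|\xi|)=O(1/|\xi|).$$

Since $v-u=O(|\xi|^{-2})$, Itô's formula completes the proof. □

We can now imitate a large change in the coefficients by one that the algorithm rarely sees.

**Lemma 3.** *Let $c$ be regular, and fix an algorithm that terminates a.s. on $c$. Let $e$ be a coordinate vector and $c^*=(\mu^*,I-ee^\top)$, with $\mu^*$ constant and $|\mu^*|\le1$. Let $W\ge0$ be smooth with compact support, and put*

$$\bar c=\frac{c+Wc^*}{1+W}.$$

*For every $\epsilon>0$, there are a compact set $F\subset\operatorname{supp}W$ and a smooth $M\ge0$ supported in $F$ such that the regular instance $c'=(c+Mc^*)/(1+M)$ has the following properties.*

*i) $|F|<\epsilon$, and the run on $c$ makes an evaluation in $F$ with probability less than $\epsilon$.*

*ii) $|\alpha(c')-\alpha(\bar c)|<\epsilon$.*

*iii) $\int_F1/\det a'\le2^d\int W/(e\cdot ae)+\epsilon$.*

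*Proof.* Choose $n$ with $\mathbf P(\tau>n)<\epsilon/2$, and an integer $\nu>2n/\epsilon$. Let $s\ge0$ be smooth and $1$-periodic, with mean one and support in $(0,1/\nu)+\mathbb Z$. For $\Lambda\ge1$ and $0\le i<\nu$, put

$$M_i(x)=W(x)\,s(\Lambda e\cdot x+i/\nu),\qquad F_i=\operatorname{supp}M_i.$$

The $F_i$ are disjoint and have measure at most $C/\nu$, where $C$ depends only on $W$. The first $n$ evaluations meet at most $n$ of them. So, for every $\Lambda$, some $F_i$ is met by the run with probability at most $\mathbf P(\tau>n)+n/\nu<\epsilon$. We take $M=M_i$ and $F=F_i$ for that $i$. This gives i) when $\nu$ is large.

Apply Lemma 2 to $(c+Ws(y)c^*)/(1+Ws(y))$. Here $\rho_e=(1+Ws)/(e\cdot ae)$, so $\bar c_e=\bar c$. With $\nu$ fixed, ii) therefore holds for large $\Lambda$.

Let $\lambda\in(0,1]$ bound the eigenvalues of $a$ from below. Where $M\le1$, we have $\det a'\ge\lambda^d/2$. Where $M\ge1$, taking the Schur complement of the entry $e\cdot ae$ gives

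$$\det a'\ge\frac{(e\cdot ae)M^{d-1}}{(1+M)^d}\ge\frac{e\cdot ae}{2^dM}.$$

Hence $\int_F1/\det a'\le2^d\int M/(e\cdot ae)+2\lambda^{-d}|F|$. The last term is small for large $\nu$. For each $i$, the integral $\int M_i/(e\cdot ae)$ tends to $\int W/(e\cdot ae)$ as $\Lambda\to\infty$. This proves iii). □

The last lemma assembles bad behavior at different sites into a single equation.

**Lemma 4.** *Let $\mathcal R\subset\mathcal C(d,q)$ be nonempty, and let $\mathcal P_1,\mathcal P_2,\dots$ be properties of instances. Assume the following for each $j$.*

*i) Given $c\in\mathcal R$ and $R>0$, some member of $\mathcal R$ has $\mathcal P_j$ and agrees with $c$ on $U_R$.*

*ii) If $c\in\mathcal R$ has $\mathcal P_j$, then so does every member of $\mathcal C(d,q)$ that agrees with $c$ on a sufficiently large ball.*

*Then some member of $\mathcal C(d,q)$ has all the $\mathcal P_j$ and agrees on each ball with a member of $\mathcal R$.*

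*Proof.* Use i) and ii) alternately to choose $c_j\in\mathcal R$ and radii $R_j\uparrow\infty$ such that $c_{j+1}=c_j$ on $U_{R_j}$, and agreement with $c_j$ on $U_{R_j}$ implies $\mathcal P_j$. The sequence is eventually constant on each ball, and its limit has the stated properties. □

For $q<\infty$, we keep track of membership in the class through

$$\mathcal E_q(c)=\int\big((\det a)^{-q}-1\big)^+dx.$$

Let $\mathcal R_q$ be the set of regular instances with $\mathcal E_q(c)<K^q-1$, and let $\mathcal R_q^0$ be its driftless members. Both sets contain $(0,I)$ and lie in $\mathcal C(d,q)$.

*Proof of Theorem 2.* We apply Lemma 4. In a) and b), $\mathcal P_j$ is the property $\mathbf E|Z|>j$. In c), it is $\mathbf E|Z|^{1+1/j}>j$. An instance with all the $\mathcal P_j$ satisfies the respective conclusion. Hypothesis ii) follows by monotone convergence, on restricting the expectation to runs whose evaluations all lie in $U_R$. To verify i), fix an instance $c_0$ in the family, a radius $R$, and a site $S$ for $c_0$ that is disjoint from $U_R$. All changes will be made inside $S$.

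*Part a).* It suffices to treat $q=1$, and we take $\mathcal R=\mathcal R_1^0$. Put $\vartheta=K-1-\mathcal E_1(c_0)>0$. Let $e^k=e_1$ for odd $k$ and $e^k=e_2$ for even $k$. We obtain $c_k$ from $c_{k-1}$ by Lemma 3, with direction $e^k$, drift $\mu^*=0$, a function $W_k$ supported in $S$, and a tolerance $\epsilon_k$. Write $\bar c_k$ and $F_k$ for the objects in that lemma, and $A_k$ for the event that the run on $c_{k-1}$ meets $F_k$. The functions $W_k$ will satisfy

$$2^d\int\frac{W_k}{e^k\cdot a_{k-1}e^k}<2^{-k}\vartheta.\tag{8}$$

Let $W_1\ge0$ be any nonzero smooth function with compact support in $S$ that satisfies (8). By (6), (7) and Lemma 1b),

$$3\gamma:=\alpha(\bar c_1)-\alpha(c_0)\ge\frac1{10}\,\mathbf E\int_0^1\frac{W_1}{1+W_1}(\bar X(t))\,dt>0,$$

where $\bar X$ is the solution for $\bar c_1$. For $k\ge2$ we will also arrange that

$$|\alpha(\bar c_k)-\alpha(c_{k-2})|<2^{-k}\gamma.\tag{9}$$

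Given $W_k$, every sufficiently small $\epsilon_k$ ensures the following:

- $\int_{F_k}1/\det a_k<2^{-k}\vartheta$, so that $c_k\in\mathcal R_1^0$;
- $\alpha(c_1)-\alpha(c_0)>2\gamma$ if $k=1$, and $|\alpha(c_k)-\alpha(c_{k-2})|<2^{-k}\gamma$ if $k\ge2$;
- $\mathbf E[\,|Z(c_{k-1})|;A_k]\le\gamma/4$.

We claim that the construction can continue if $\epsilon_k$ is small enough. Choose a smooth $W_{k+1}$ with values in $[0,1]$, equal to one on $F_k$, whose support is a compact subset of $S$ of measure less than $2\epsilon_k$. Let $\lambda\in(0,1]$ bound the eigenvalues of $a_{k-1}$ from below. This number does not depend on $\epsilon_k$. The formula for $c_k$ in Lemma 3 shows that

$$a_k\succeq\lambda\big(I-e^k(e^k)^\top\big)\quad\text{everywhere}.\tag{10}$$

Since $e^{k+1}$ is orthogonal to $e^k$, the integral in (8) at stage $k+1$ is at most $2\epsilon_k/\lambda$.

Moreover, $\bar a_{k+1}\succeq\lambda I/2$. On $F_k$, this follows from (10) and the identity $2\bar a_{k+1}=a_k+I-e^{k+1}(e^{k+1})^\top$. Off $F_k$, it holds because $a_k=a_{k-1}$. Finally, $\bar c_{k+1}=c_{k-1}$ outside $\operatorname{supp}W_{k+1}$. So (6), (5) and Result 1 give, for every $R'$,

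$$|\alpha(\bar c_{k+1})-\alpha(c_{k-1})|\le C(c_{k-1})\big(e^{-R'}+C(d,R',\lambda)\,\epsilon_k^{1/d}\big).$$

Taking $R'$ large and then $\epsilon_k$ small yields (8) and (9) at stage $k+1$, as claimed.

The second item in the list now gives

$$|\alpha(c_k)-\alpha(c_{k-1})|\ge2\gamma-\sum_{i\ge2}2^{-i}\gamma>\gamma\qquad\text{for all }k\ge1.$$

By (4), each step raises $\mathbf E|Z|$ by at least $\gamma/2$. Hence some $c_k$ has $\mathcal P_j$.

*Part b).* Take $\mathcal R=\mathcal R_q$. Fix a nonzero smooth $\psi$ with values in $[0,1]$ and compact support in $S$. Suppose that $c_{k-1}\in\mathcal R_q$ equals $c_0$ outside a compact subset of $S$. Choose a smooth $\chi$ with values in $[0,1]$ and compact support in $S$, equal to one on that subset and on $\operatorname{supp}\psi$.

In Lemma 3, take $c=c_{k-1}$, $c^*=(\mp1,0)$ and $W=H\chi$, with a constant $H\ge1$. Writing $w=W/(1+W)$, we have

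$$\bar c-c_0=w\,(c^*-c_0)+\frac{c_{k-1}-c_0}{1+H}.$$

Since $w\ge1/2$ where $\chi=1$, it follows that $\psi+|\bar c-c_0|\le C_0w$ for an absolute constant $C_0$. By (6), the second inequality in (7), and Lemma 1b),

$$\pm\big(\alpha(\bar c)-\alpha(c_0)\big)\ge\frac{\gamma_0}{5C_0}-\frac{C(c_0)}{1+H}.$$

Fix $H$ so that the right side is positive, and call its value $2\gamma$. Neither $H$ nor $\gamma$ depends on $k$. For $\epsilon<\gamma$, Lemma 3 supplies $c_k$ with $\pm(\alpha(c_k)-\alpha(c_0))\ge\gamma$. By Hölder's inequality,

$$\mathcal E_q(c_k)-\mathcal E_q(c_{k-1})\le\epsilon^{1-q}\Big(2\int\frac W{a_{k-1}}+\epsilon\Big)^q.$$

Since $q<1$, a small $\epsilon$ keeps $c_k$ in $\mathcal R_q$. It also makes $\mathbf E[\,|Z(c_{k-1})|;A]\le\gamma/4$ in (4). We alternate the sign from one step to the next, so that each step again raises $\mathbf E|Z|$ by at least $\gamma/2$.

*Part c).* Take $\mathcal R=\mathcal R_1^0$ and perform only the first step of part a), which is valid for $d=1$. By (3), $|\mathbf E[Z(c_1);A_1]|\ge\gamma$. Hölder's inequality gives $\mathbf E|Z(c_1)|^r\ge\gamma^r\epsilon_1^{1-r}$ for $r>1$. Taking $r=1+1/j$ and $\epsilon_1$ small gives $\mathcal P_j$. □

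The proof also says something about regular instances, to which the estimators of Rhee and Glynn do apply. In cases a) and b), every algorithm that is unbiased at the regular members of the class has $\sup_c\mathbf E|Z(c)|=\infty$ over those members, although $|f|\le1$.

## 3 Unbiased Estimators without Derivative Bounds

This section shows that the thresholds in Theorem 2 cannot be moved. Throughout it, $f$ has bounded derivatives of all orders and $|f|\le1$.

When $q>1$, Result 1 says that the process spends little time in any set of small volume. An algorithm can therefore test a proposed solution of the backward equation by sampling its residual, with no knowledge of how rapidly the coefficients vary.

**Proposition 1.** *Let $q>1$ and $0<\epsilon<1$. There is an algorithm that terminates on every $c\in\mathcal C(d,q)$ and whose output $Y$ satisfies $\|Y-\alpha(c)\|_2\le7\epsilon$.*

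*Proof.* By (5), choose $R$ so that $\mathbf P(T_R\le1)\le\epsilon$ for all instances. List as $v_1,v_2,\dots$ the polynomials in $(t,x)$ with rational coefficients such that $|v|<2$ on $[0,1]\times\bar U_R$ and $|v(1,\cdot)-f|<\epsilon$ on $\bar U_R$. This list does not depend on $c$. Put

$$g_j(x)=\max_{0\le t\le1}|(\partial_t+L_c)v_j(t,x)|,\qquad E_j=\{x\in U_R:g_j(x)>\epsilon\}.$$

One evaluation at $x$ determines $g_j(x)$. On $U_R$, the function $g_j$ is bounded by a number $C_j$ that does not depend on $c$. Result 1 and Hölder's inequality give

$$\mathbf E\int_0^{T_R}(g_j-\epsilon)^+(X(t))\,dt\le C(d,R,K)\,C_j\,|E_j|^{(1-1/q)/d}.$$

Choose $\eta_j\in(0,1)$ so that the right side is at most $\epsilon$ whenever $|E_j|\le\eta_j|U_R|$. Call $j$ *good* when this last inequality holds. Choose $n_j$ with $(1-\eta_j)^{n_j}\le2^{-j}\epsilon^2$.

For $j=1,2,\dots$, the algorithm draws $n_j$ independent uniform points in $U_R$. It stops at the first $j$ for which none lies in $E_j$, and returns $Y=v_j(0,0)$.

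To see that it terminates, take a regular instance $\tilde c$ that agrees with $c$ on $\bar U_R$. The function $u_{\tilde c}$ can be approximated in $C^2([0,1]\times\bar U_R)$ by rational polynomials. Hence some $E_j$ is empty.

For a good $j$, Itô's formula shows that $\mathbf Ev_j(1\wedge T_R,X(1\wedge T_R))$ is within $2\epsilon$ of $v_j(0,0)$. This expectation is also within $\epsilon+3\mathbf P(T_R\le1)\le4\epsilon$ of $\alpha(c)$. The algorithm stops at an index that is not good with probability at most $\epsilon^2$, and $|Y-\alpha(c)|\le3$ always. Thus $\mathbf E(Y-\alpha(c))^2\le36\epsilon^2+9\epsilon^2$. □

**Theorem 3.** *If $q>1$, there is an algorithm that is unbiased at every $c\in\mathcal C(d,q)$ and satisfies $\mathbf EZ(c)^2\le26$.*

*Proof.* Proposition 1 supplies $Y_n$ with $\|Y_n-\alpha(c)\|_2\le2^{-n}$. Use (2) with $p_n=2^{-n-1}$. Then

$$\mathbf EZ^2=\sum_{n\ge0}2^{n+1}\|Y_n-Y_{n-1}\|_2^2\le8+\sum_{n\ge1}2^{n+1}\cdot9\cdot4^{-n}=26,$$

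and $\mathbf EZ=\sum_n\mathbf E(Y_n-Y_{n-1})=\alpha(c)$. □

At $q=1$, a set of small volume can hold the process for a substantial time, so the test is no longer reliable. In dimension one, however, the total effect of such sets is summable.

**Theorem 4.** *There is an algorithm that is unbiased at every member of $\mathcal C(1,1)$.*

*Proof.* We first show that any $c=(\mu,a)$ and $c'=(\mu,a')$ in $\mathcal C(1,1)$ satisfy

$$|\alpha(c')-\alpha(c)|\le C(K,f)\int\Big|\frac1a-\frac1{a'}\Big|\,e^{-|x|}\,dx.\tag{11}$$

Suppose that $c$ is regular, and let $u=u_c$. Since $\partial_tu(t,x)=-\mathbf E\,L_cf(X^x(1-t))$ is bounded in terms of $f$, we have $a|\partial_x^2u|\le C(1+|\partial_xu|)$. Because $|u|\le1$, each unit interval contains a point where $|\partial_xu|\le2$. Gronwall's inequality and the bound $\int_x^{x+1}1/a\le K$ now bound $|\partial_xu|$, and hence $a|\partial_x^2u|$, by $C(K,f)$.

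By (6) and the occupation time formula,

$$|\alpha(c')-\alpha(c)|\le C\,\mathbf E\int_0^1\Big(\Big|\frac1a-\frac1{a'}\Big|a'\Big)(X'(t))\,dt=C\int\Big|\frac1a-\frac1{a'}\Big|\,\mathbf E\ell(x)\,dx,$$

where $\ell(x)$ is the local time of $X'$ at $x$ up to time one. Tanaka's formula, applied from the first hitting time of $x$, bounds $\mathbf E\ell(x)$ by a constant times the probability of hitting $x$ by time one. By (5), this proves (11) for regular $c$.

In general, replace $c$ by $\chi c+(1-\chi)(0,1)$, and likewise $c'$, where $\chi$ is a smooth compactly supported cutoff equal to one on $U_R$. This multiplies $1/a$ by at most $2$, and $|1/a-1/a'|$ by at most $4$. Letting $R\to\infty$ proves (11).

Now put $a_n=(1-2^{-n})a+2^{1-n}$ and $c_n=(\mu,a_n)$. Then $1/a_n\uparrow1/a$, and $\int e^{-|x|}/a<\infty$. So (11) gives

$$\alpha(c_n)\to\alpha(c),\qquad\sum_{n\ge1}|\alpha(c_n)-\alpha(c_{n-1})|<\infty.$$

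An evaluation of $c$ provides one of $c_n$, and $a_n\ge2^{1-n}$. Proposition 1, with $q=\infty$ and $2^{n+1}$ in place of $K$, therefore supplies $Y_n$ with $\|Y_n-\alpha(c_n)\|_2\le2^{-n}$. It follows that $\sum_n\mathbf E|Y_n-Y_{n-1}|<\infty$, so (2) is integrable with mean $\alpha(c)$. □

## 4 When Sub-canonical Convergence Is Unavoidable

The estimators of Section 3 come with no bound on their work. We now show that this is inherent in the problem, even for biased methods. Müller-Gronbach and Yaroslavtseva (2016) asked whether their worst-case slow convergence can occur for a single equation. Part a) below gives such an equation along a subsequence of budgets. It works already in dimension two, with coefficients uniformly close to those of Brownian motion.

**Theorem 5.** *Let $f(x)=\cos x_1$, and for each $n$ let $Z_n$ be the output of an algorithm that makes at most $n$ evaluations. In each of the following cases, there is an instance $c$ such that*

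$$\mathbf P\big(|Z_n(c)-\alpha(c)|>\epsilon_n\big)>1/4\quad\text{for infinitely many }n.\tag{12}$$

*a) $d\ge2$ and $(\epsilon_n)$ is any positive sequence tending to zero. Here $c$ can be taken driftless and in $\mathcal C(d,\infty)$, with $\sup_x\|a(x)-I\|$ as small as desired.*

*b) $d=1$, $1<q<\infty$, and $0<\epsilon_n=o(n^{1/q-1})$. Here $c$ can be taken driftless and in $\mathcal C(1,q)$.*

Part a) rests on the fact that the direction of very fine stripes affects $\alpha$ but cannot be inferred from a fixed number of evaluations. Part b) hides a single narrow bump. Both use Bakhvalov's (1959) method of averaging over instances.

*Proof.* We apply Lemma 4, where $\mathcal P_j$ says that the inequality in (12) holds for some $n\ge j$. If it holds at $c$, then for some $\eta>0$ and all large $R$,

$$\mathbf P\big(|Z_n(c)-\alpha(c)|>\epsilon_n+\eta,\ \text{all evaluations lie in }U_R\big)>1/4.$$

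Together with (5), this gives hypothesis ii). For hypothesis i), fix $c$ in the family specified below and a site $S$ for $c$ that is disjoint from $U_R$.

*Part a).* Fix $\kappa\in(0,1/2]$ with $(1-\kappa)^d\ge1/K$. Let $\mathcal R$ consist of the driftless regular instances with $\|a-I\|\le\kappa$ everywhere. Put $D=e_1e_1^\top-e_2e_2^\top$, and choose a nonzero smooth $\chi$ with values in $[0,1]$ and compact support in $S$.

Let $s:\mathbb R/\mathbb Z\to[-1,1]$ be smooth, with $s(y+1/2)=-s(y)$. We require it to equal $1$ on an open arc and $-1$ on the opposite arc, and require these arcs to have total length $1-\delta$, where $\delta\le1/2$. Apply Lemma 2 with zero drift and

$$a(x,y)=a(x)+\kappa\chi(x)s(y)D.$$

With $b=\kappa\chi(x)\,e\cdot De$, the symmetry of $s$ gives

$$\bar a_e-a=-\kappa^2\chi^2(e\cdot De)\,r\,D,\qquad r=\frac{\int_0^1s^2/(1-b^2s^2)\,dy}{\int_0^11/(1-b^2s^2)\,dy}\in[3/8,1].$$

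Use (6), the third inequality in (7), and Lemma 1b) with $\psi=\chi^2$. They give $\gamma>0$, independent of $s$, such that

$$\pm\big(\alpha(\bar c_e)-\alpha(c)\big)\ge2\gamma\qquad\text{whenever }\pm e\cdot De\ge1/2.$$

Choose $n\ge j$ with $\epsilon_n<\gamma$, and then fix $s$ with $\delta=2^{-n-2}$.

Let $\zeta^\pm$ be a random vector with a density supported in $\{\zeta:|\zeta|\ge1,\ \pm\zeta\cdot D\zeta\ge|\zeta|^2/2\}$. Let $y$ be an independent uniform point of $\mathbb R/\mathbb Z$. Write $\mathbf P^\pm$ for probabilities when the instance is $c^{\Lambda\zeta^\pm,y}$, which belongs to $\mathcal R$. By Lemma 2, for large $\Lambda$ every such instance satisfies

$$\pm\big(\alpha(c^{\Lambda\zeta^\pm,y})-\alpha(c)\big)\ge\gamma.\tag{13}$$

Fix the seed of the $n$th algorithm. If the phase $\Lambda\zeta^\pm\cdot x+y$ lies in one of the two arcs, an evaluation at $x$ returns the data of $a+\kappa\chi D$ or of $a-\kappa\chi D$. Answers of these two kinds generate a binary decision tree. Its evaluation points $x_1,\dots,x_p$, with $p<2^n$, do not depend on $\Lambda$ or on the sign.

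The vector of phases at these points has a law on $(\mathbb R/\mathbb Z)^p$. Its Fourier coefficient at $k\in\mathbb Z^p$ is

$$\mathbb I\Big(\sum_lk_l=0\Big)\,\mathbf E\exp\Big(2\pi\mathrm i\,\Lambda\,\zeta^\pm\cdot\sum_lk_lx_l\Big).$$

By the Riemann–Lebesgue lemma, this tends to $\mathbb I(\sum k_l=0,\ \sum k_lx_l=0)$ as $\Lambda\to\infty$, for either sign. The two laws therefore have the same weak limit. Its marginals are uniform, so products of arcs are continuity sets.

With probability at least $1-2^n\delta=3/4$, all $p$ phases lie in the two arcs. In that case the arcs they occupy determine the output. Hence, for each seed,

$$\limsup_{\Lambda\to\infty}\big|\mathbf P^+(Z_n>\alpha(c))-\mathbf P^-(Z_n>\alpha(c))\big|\le1/4.$$

By the reverse Fatou lemma, the same bound holds after averaging over the seed. For large $\Lambda$, it follows that

$$\mathbf P^+(Z_n\le\alpha(c))+\mathbf P^-(Z_n>\alpha(c))>1/2.$$

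One of these terms exceeds $1/4$. By (13), some instance in the corresponding family has $\mathcal P_j$.

*Part b).* Take $\mathcal R=\mathcal R_q^0$, and divide the interval $S$ into $4n$ equal parts. The $n$th algorithm, run on $c$, meets the interior of one of them with probability at most $1/4$. Let $\phi$ be a fixed smooth bump with values in $[0,1]$, rescaled to lie in that interior. Put

$$M=\eta n^{1/q}\phi,\qquad c'=(0,a'),\qquad a'=a/(1+M).$$

Then $\mathcal E_q(c')\le\mathcal E_q(c)+2^q(1/n+\eta^q)$. So $c'\in\mathcal R_q^0$ for a small fixed $\eta>0$ and all large $n$. The mass $m_n=\int M$ is a positive constant times $n^{1/q-1}$.

Let $X'$ be the solution for $c'$, and put

$$J=\mathbf E\int_0^1|a'-a|(X'(t))\,dt=\mathbf E\int_0^1(Ma')(X'(t))\,dt.$$

By (6) and (7), $\alpha(c')-\alpha(c)\ge J/10$. Itô's formula for $h(x)=\int(x-y)^+M(y)\,dy$ gives $J=2\mathbf Eh(X'(1))$.

Let $b$ be the right endpoint of $S$, and fix $\psi$ as in Lemma 1b) with $\psi(x)\le(x-b)^+$. We have $h(x)\ge m_n(x-b)^+$, and $(X'-b)^+$ is a submartingale. Therefore

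$$J\ge2m_n\,\mathbf E\int_0^1\psi(X'(t))\,dt\ge2m_n(\gamma_0-J).$$

For large $n$, this gives $J\ge\gamma_0m_n$, and hence $\alpha(c')-\alpha(c)>2\epsilon_n$. The outputs on $c$ and $c'$ agree with probability at least $3/4$, so their error probabilities in (12) sum to at least $3/4$. One of the two instances has $\mathcal P_j$. □

## 5 Square Root Convergence for Scalar SDEs

It remains to attain the canonical rate when $d=1$ and $q=2$. Smoothness plays no role here, so we allow measurable coefficients and payoffs, including digital options. Work now counts arithmetic operations, elementary functions and uniform random numbers, as well as evaluations.

**Theorem 6.** *Let $\mu$, $a$ and $f$ be Borel functions on $\mathbb R$ satisfying*

$$|\mu|\le1,\qquad|f|\le1,\qquad0<a\le2,\qquad\sup_x\int_x^{x+1}a^{-2}\le K^2.$$

*There is an unbiased estimator of $\mathbf Ef(X(1))$ that uses only $K$ and point values of $\mu$, $a$ and $f$. Its variance is bounded in terms of $K$ alone, as is each moment of its work.*

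Under these assumptions, (1) has a weak solution that is unique in law (Karatzas and Shreve 1991, Theorem 5.5.15). It cannot explode, since the coefficients are bounded.

The construction combines two familiar devices. One is a contour integral of resolvents, as in Sheen et al. (2003). The other is the sampling of one term of a Neumann series, which goes back to von Neumann and Ulam (Forsythe and Leibler 1950). Each term is multilinear in the coefficients. Independent samples for its factors therefore require only a second moment of $1/a$, which is why the endpoint $q=2$ is reached.

*Proof.* Unless stated otherwise, constants depend only on $K$. Unmarked norms are those of $L^2(\mathbb R)$.

*Step 1: a contour formula.* Put $m=2/a\ge1$ and, for complex $\lambda$,

$$Vu=m(\lambda u-\mu u'),\qquad Au=-u''+Vu.$$

The resolvent equation $\lambda u-L_cu=f$ becomes $Au=mf$. Summing over unit intervals gives

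$$\|mu\|^2\le4K^2\sum_{j\in\mathbb Z}\max_{[j,j+1]}|u|^2\le4K^2\big(\|u\|^2+2\|u\|\|u'\|\big).$$

Let $\Sigma$ be the set of $\lambda=|\lambda|e^{2\mathrm i\varphi}$ with $|\varphi|\le\pi/3$ and $|\lambda|\ge\lambda_0$. If $\lambda_0=\lambda_0(K)\ge1$ is large enough, then for $\lambda\in\Sigma$ and $u\in H^1(\mathbb R)$,

$$\operatorname{Re}\,e^{-\mathrm i\varphi}\langle Au,u\rangle\ge\tfrac12\big(\|u'\|^2+|\lambda|\|u\|^2\big)-\|u'\|\|mu\|\ge\tfrac14\big(\|u'\|^2+|\lambda|\|u\|^2\big).\tag{14}$$

Also, $A:H^1\to H^{-1}$ has norm at most $C|\lambda|$. It is invertible by the Lax–Milgram theorem. Since it is affine in $\lambda$, its inverse is holomorphic near $\Sigma$.

Suppose for now that $f$ is continuous with compact support, and let $u_\lambda=A^{-1}(mf)$. By (14), $\|u_\lambda\|=O(|\lambda|^{-1})$ and $\|u_\lambda'\|=O(|\lambda|^{-1/2})$, with constants depending on $f$. Hence $u_\lambda(0)=O(|\lambda|^{-3/4})$.

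The equation bounds $\int_x^{x+1}|u_\lambda''|$ uniformly in $x$, so $u_\lambda'$ is bounded and locally absolutely continuous. For real $\lambda\ge\lambda_0$, the Itô–Tanaka and occupation time formulas therefore give

$$u_\lambda(0)=\int_0^\infty e^{-\lambda t}\,\mathbf Ef(X(t))\,dt.$$

Let $\Gamma$ be the boundary of $\Sigma$, oriented upward. By Fubini's theorem and Cauchy's formula, the function $t\mapsto(2\pi\mathrm i)^{-1}\int_\Gamma e^{\lambda t}u_\lambda(0)\,d\lambda$ has the same Laplace transform as $t\mapsto\mathbf Ef(X(t))$ at real arguments above $\lambda_0$. Both functions are continuous for $t>0$. Thus

$$\alpha=\frac1{2\pi\mathrm i}\int_\Gamma e^\lambda u_\lambda(0)\,d\lambda.\tag{15}$$

*Step 2: a Neumann series with finite range.* Let $\Pi$ be convolution with $p(x)=\frac14((1-|x|)^+)^2$. Its Fourier transform $\hat p(\xi)=(\xi-\sin\xi)/\xi^3$ is positive and comparable to $(1+\xi^2)^{-1}$. Hence

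$$\|u\|_*^2=\frac1{2\pi}\int\frac{|\hat u|^2}{\hat p}$$

defines a norm equivalent to that of $H^1$, and $\langle\Pi g,u\rangle_*=\langle g,u\rangle$.

Put $z=\rho e^{-\mathrm i\varphi}$, with $\rho>0$, and $Q=I-z\Pi A$. By (14), there are constants $0<c_1\le1/2$ and $C_1\ge1$ such that

$$\|Qu\|_*^2\le(1-2c_1\rho+C_1|\lambda|^2\rho^2)\|u\|_*^2.$$

Choose $\rho=c_1/(C_1|\lambda|^2)$ and $r=1-c_1\rho/2$. Then

$$\|Q\|_*\le r,\qquad|1-z|\le r,\qquad|z\lambda|\le1,\qquad r\ge1/2,$$

and $u_\lambda=z\sum_{k\ge0}Q^k\Pi(mf)$.

Since $-p''=\delta_0-\frac12\mathbb I_{[-1,1]}$, we can write

$$Qu=(1-z)u+zJu-z\Pi(Vu),\qquad Ju(x)=\frac12\int_{x-1}^{x+1}u.\tag{16}$$

In particular, $Qu(x)$ depends only on $u$ restricted to $[x-1,x+1]$.

Let $G_j(\cdot,y)=Q^j[p(\cdot-y)]$. It vanishes for $|x-y|>j+1$ and satisfies $\|G_j(\cdot,y)\|_*\le Cr^j$. For integrable $g$ with compact support, $Q^j\Pi g=\int G_j(\cdot,y)g(y)\,dy$.

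Write $\|u\|_L=\|u\|_\infty+\|u'\|_\infty$. Cauchy–Schwarz gives $\int_{x-1}^{x+1}|Vu|\le C|\lambda|\|u\|_*$, so (16) implies $\|Qu\|_L\le r\|u\|_L+C\|u\|_*$. By induction,

$$\|G_j(\cdot,y)\|_L\le C(j+1)r^j.\tag{17}$$

Substituting the series into (15) gives

$$\alpha=\frac1{2\pi\mathrm i}\int_\Gamma e^\lambda z\sum_{k\ge0}t_k(\lambda)\,d\lambda,\qquad t_k(\lambda)=\int G_k(0,y)m(y)f(y)\,dy.\tag{18}$$

By (17), $|z|\sum_k\int|G_k(0,y)|m(y)\,dy\le C|\lambda|^4$, while $|e^\lambda|$ decays exponentially along $\Gamma$. Both sides of (18) are therefore integrals of $f$ against finite measures. These measures agree on continuous functions with compact support, so (18) holds for every bounded Borel $f$.

*Step 3: estimating one term.* Fix $\lambda$ and $k$. For $0\le j\le k+1$, let $I_j=[-(k+2-j),\,k+2-j]$. For $j\le k$, draw independent uniform points $\xi_{j1},\dots,\xi_{jn}$ in $I_j$, with $n$ to be chosen, and put

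$$\Pi_jg=\frac{|I_j|}n\sum_{l=1}^np(\cdot-\xi_{jl})\,g(\xi_{jl}).$$

Set $g_0=mf\,\mathbb I_{I_0}$ and $h_0=\Pi_0g_0$. For $1\le j\le k$, set

$$g_j=-z\,\mathbb I_{I_j}Vh_{j-1},\qquad h_j=(1-z)h_{j-1}+zJh_{j-1}+\Pi_jg_j.$$

The errors $\Delta_j=\Pi_jg_j-\Pi g_j$ are martingale differences. By (16), $h_j=Qh_{j-1}+\Delta_j$ on $I_{j+1}$. Since $Q$ has range one, induction gives

$$h_j=Q^j\Pi g_0+\sum_{i=0}^jQ^{j-i}\Delta_i\qquad\text{on }I_{j+1}.\tag{19}$$

Let $v_{-1}=1$, and let $v_j$ be the essential supremum of $\mathbf E(|h_j(x)|^2+|h_j'(x)|^2)$ over $x\in I_{j+1}$. The bounds $|z\lambda|\le1$ and $\int_{I_i}m^2\le C(k+1)$ give

$$\mathbf E\|g_i\|^2\le C(k+1)v_{i-1}.$$

Given the earlier samples, $Q^{j-i}\Delta_i(x)$ is a centered average of $n$ independent copies of $|I_i|G_{j-i}(x,\xi_{i1})g_i(\xi_{i1})$. By (17), its second moment is at most $C(k+1)^4r^{2(j-i)}v_{i-1}/n$. The same bound holds for its derivative at almost every $x$. Also $\|Q^j\Pi g_0\|_L\le C(k+1)^2r^j$.

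Put $w_j=r^{-2j}v_j$. Orthogonality of the terms in (19) gives a constant $C_2\ge1$ such that

$$w_j\le C_2(k+1)^4\Big(1+\frac1n\sum_{i=0}^jw_{i-1}\Big),\qquad0\le j\le k.$$

Take $n=\lceil2C_2(k+1)^5\rceil$. Induction yields $w_j\le2C_2(k+1)^4$. By the continuity of $h_k$ and Fatou's lemma, the bound for $j=k$ applies at $x=0$. Together with (19), this shows that

$$\mathbf Eh_k(0)=t_k(\lambda),\qquad\mathbf E|h_k(0)|^2\le2C_2(k+1)^4r^{2k}.\tag{20}$$

Each $h_j$ is a piecewise polynomial of degree at most $j+2$. Its breakpoints are sample points shifted by integers of size at most $j+1$. Hence $h_k(0)$ can be computed exactly with work bounded by a polynomial in $k$.

*Step 4: randomization.* Draw $\lambda\in\Gamma$ with density $|e^\lambda|/C_\Gamma$ with respect to arc length, where $C_\Gamma$ is the normalizing constant. Given $\lambda$, draw $N$ with $\mathbf P(N=k\mid\lambda)=(1-r)r^k$, and run Step 3 with $k=N$. With $\theta(\lambda)$ the unit tangent to $\Gamma$, return

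$$Z=\operatorname{Re}\left(\frac{C_\Gamma\,e^\lambda\,\theta(\lambda)}{2\pi\mathrm i\,|e^\lambda|}\cdot\frac{z\,h_N(0)}{(1-r)r^N}\right).$$

Since $|z|/(1-r)=2/c_1$, (20) gives $\mathbf EZ^2\le C\,\mathbf E(N+1)^4$. For every integer $j\ge1$, we have $\mathbf E[(N+1)^j\mid\lambda]\le C(j,K)|\lambda|^{2j}$, and $|\lambda|$ has exponential tails. So all moments of $N$ are bounded in terms of $K$ and their order. This bounds the variance and every moment of the work. Finally, (18) and (20) give $\mathbf EZ=\alpha$. □

*Proof of Theorem 1.* Parts a) and b) follow from Theorems 2, 3 and 4. The existence statement in c) follows from Theorem 6. In each construction, we may rescale $f$ so that $|f|\le1$.

For the converse in c), suppose that an algorithm is unbiased, with finite variance and $\mathbf E\tau<\infty$, at every member of $\mathcal C(d,q)$. Part b) gives $q>1$. We may assume that $\tau\ge1$. Let $Z_n$ be the average of the independent replicates completed within $n$ evaluations, and set $Z_n=0$ if there are none. By the central limit theorem of Glynn and Whitt (1992), the sequence $n^{1/2}(Z_n(c)-\alpha(c))$ is tight for each member $c$.

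If $d\ge2$, this contradicts Theorem 5a) with $\epsilon_n=n^{-1/4}$. If $d=1$ and $q<2$, it contradicts Theorem 5b) with $\epsilon_n=n^{-\beta}$ for any $\beta\in(1-1/q,\,1/2)$. □
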